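# Universal Consistency of Reinforcement Learning in Average-Cost Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

By Stone's theorem, a single regression method can be consistent for every distribution. Ormoneit and Glynn proved the consistency of reinforcement learning in average-cost Markov decision processes (MDPs) with continuous transition densities and uniformly mixing strategies. We determine what can be learned without these assumptions. The dynamics and the bounded costs are unknown and merely measurable. We assume only that one exploration strategy satisfies a geometric drift condition, with a known factor $e^{-\kappa}$ and an unknown Lyapunov function. We construct a learner that, in every such MDP, almost surely attains the least average cost of any stable strategy whose relative entropy from exploration is at most $\kappa$ per step. We also prove a converse: every uniformly mixing MDP has small perturbations in this class in which no learner does appreciably better. For uniform exploration over $M$ actions, it follows that a universally consistent learner exists if and only if $e^{-\kappa}\le 1/M$. Finally, we show that the entropy constraint disappears, for every $\kappa>0$, if the learner knows one small set of the exploration chain.

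## I. Introduction

We study the control of an unknown MDP with a continuous state-space, from a single trajectory, under the long-run average-cost criterion. Ormoneit and Glynn [1] treated this problem by reducing it to nonparametric regression. They collect data with a randomized exploration strategy, replace the conditional expectation in the optimality equation by a local average, and prove that the resulting strategy is asymptotically optimal. Their assumptions include positive and uniformly continuous transition densities, and a Doeblin condition common to all strategies.

The regression theorem on which they build, due to Stone [2], needs no continuity. It holds for every distribution. This raises the question of whether average-cost reinforcement learning has a Stone theorem of its own. Some recurrence is necessary, since otherwise one early mistake could be permanent. The standard requirement [3] is that the transition kernel $\bar P$ of the exploration strategy $\bar\mu$ satisfy a drift condition

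$$\bar PV\le e^{-\kappa}V+b. \tag{1}$$

We do not assume that $V$ is known, or that any other strategy is stable.

The answer is given by the *entropy-constrained average cost*

$$\eta(r)\equiv\inf\{\text{average cost of }\mu:\ \mu\text{ is stable and has relative entropy at most } r\text{ per step from }\bar\mu\}. \tag{2}$$

We prove three results.

1. One learner attains $\eta(\kappa)$ in every MDP that satisfies (1) (Theorem 1).
2. No learner can improve on $\eta(\kappa)$, even if it is told that the MDP is a small perturbation of a given uniformly mixing one (Theorem 2).
3. A learner that knows one small set attains the unconstrained optimum, however small $\kappa$ is (Theorem 3).

The first two results give a sharp threshold. With uniform exploration over $M$ actions, a Stone theorem holds exactly when $\kappa\ge\log M$. The results also separate the roles of the two assumptions of [1]. For bounded costs, Doeblin's condition suffices without continuity, and is needed only for the exploration strategy. Positive continuous densities suffice with any geometric drift. If both are dropped, the drift rate limits how far a learner can depart from exploration.

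Other guarantees for average-cost learning in continuous spaces rely on Hölder continuity [4], or on weak or Wasserstein continuity with ergodicity conditions [5]. Stabilizing strategies and Lyapunov conditions have been used for learning on countable spaces [6], [7], where every state is a known small set. Ryabko and Hutter [8] construct self-optimizing strategies for countable classes of environments that allow recovery from mistakes; our class is uncountable. The closest distribution-free result is that of Blanchard, Hanneke and Jaillet [9] for contextual bandits, in which actions do not affect the state. We know of no earlier threshold or exact value of the kind above.

Several of our tools come from elsewhere. Relative entropy constraints and the associated optimality equation are familiar in algorithm design [10], [11]. Taylor [12] observed, for a single decision, that bounding the likelihood ratio to a trusted strategy is what protects against unknown costs. Our learner and our counterexample both use the cumulative sum statistic of Page [13]. Our scheduling rule is a variant of that of de Farias and Megiddo [14]. Hiding a latent state behind a random labeling is a device from lower bounds for offline learning [15], [16].

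Section II formulates the problem. Section III treats approximation by grid-based strategies, and Section IV describes the learners. Section V states the main theorems, and Section VI concludes. All proofs are in the Appendix.

## II. Preliminaries and Problem Formulation

The state-space $\mathcal X$ is a Borel subset of $\mathbb R^d$ and the action space is $A=\{1,\dots,M\}$. An MDP consists of Borel transition kernels $P_a(x,\cdot)$ and a Borel cost function $c:\mathcal X\times A\to[0,1]$. A stationary strategy $\mu$ chooses action $a$ in state $x$ with probability $\mu(x,a)$. It induces the kernel $P_\mu$ and the cost function $c_\mu$.

We fix an *exploration strategy* $\bar\mu$ with $\bar\mu(x,a)\ge\varrho>0$, and put $\bar P\equiv P_{\bar\mu}$. To *explore* means to act according to $\bar\mu$.

A *learner* is a measurable, possibly randomized rule that chooses $a_t$ from the states $X_0,\dots,X_t$, the earlier actions, and the earlier costs $c_s\equiv c(X_s,a_s)$. It knows $\bar\mu$ but not the MDP, and it cannot reset the system. Its performance is the running average

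$$\hat c_t\equiv\frac1t\sum_{s<t}c_s .$$

We write $\lambda(f)$ for $\int f\,d\lambda$ and $\|\lambda-\lambda'\|$ for $\sup_B|\lambda(B)-\lambda'(B)|$. For a random variable, $\|Z\|_2\equiv(EZ^2)^{1/2}$.

### A. Assumptions

Our basic assumption concerns only the exploration strategy.

**A.1** (drift at rate $\kappa>0$): There are a Borel function $V:\mathcal X\to[1,\infty)$, a probability measure $\pi$, and constants $b<\infty$ and $\rho<1$ such that (1) holds and

$$\|\bar P^t(x,\cdot)-\pi\|\le b\rho^tV(x)\quad\text{for all }x,t. \tag{3}$$

For an irreducible aperiodic chain, A.1 follows from the usual condition $\bar PV\le e^{-\kappa}V+b\mathbb 1_S$ with $S$ small [3, Theorem 15.0.1]. The learner never knows $V$, $\pi$, $b$ or $\rho$.

The next assumption is used only in Theorem 3.

**A.2** (a known small set): The learner is given a Borel set $O$ and an integer $q\ge1$ such that $\pi(O)>0$ and $\bar P^q(x,\cdot)\ge\varphi\nu$ for all $x\in O$. The constant $\varphi>0$ and the probability measure $\nu$ are unknown.

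If $\bar P$ has a positive continuous density on $\mathbb R^d$, any ball will do, with $q=1$.

The last assumption is the Doeblin condition of [1]. It describes the models that we perturb in Theorem 2.

**A.3**: There are $q\ge1$, $\varphi>0$ and a probability measure $\nu$ such that $P_\mu^q(x,\cdot)\ge\varphi\nu$ for all $x$ and all stationary $\mu$.

We record some elementary facts. Under A.1 the measure $\pi$ is invariant for $\bar P$, and with $b_1\equiv b/(1-e^{-\kappa})$,

$$\bar P^tV\le e^{-\kappa t}V+b_1,\qquad \pi(V)\le b_1. \tag{4}$$

Since $P_a\le\bar P/\varrho$, a trajectory started from $\pi$ has state distributions absolutely continuous with respect to $\pi$, whatever actions are chosen. We put $U\equiv\log V$. The function $(1+\log z)^2$ is concave on $[1,\infty)$, so

$$\|\log Z\|_2\le1+\log EZ\quad\text{for every random variable }Z\ge1. \tag{5}$$

### B. The Entropy-Constrained Average Cost

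An *occupation measure* is a probability measure $\sigma(dx,a)=\xi(dx)\mu(x,a)$ with $\xi P_\mu=\xi$ and $\xi\ll\pi$. Absolute continuity excludes steady states on sets that exploration never visits. The average cost of $\sigma$ is $\sigma(c)$, and its relative entropy per step is

$$I(\sigma)\equiv\int\sum_a\mu(x,a)\log\frac{\mu(x,a)}{\bar\mu(x,a)}\,\xi(dx)\in[0,\log(1/\varrho)].$$

The precise form of (2) is

$$\eta(r)\equiv\inf\{\sigma(c):I(\sigma)\le r\},\qquad \eta^*\equiv\inf_\sigma\sigma(c).$$

The occupation measures form a convex set, and $I$ is convex by the log-sum inequality. Hence $\eta(\cdot)$ is convex and nonincreasing. The value $\eta(0)$ is the average cost of exploration, and $\eta(r)=\eta^*$ for $r\ge\log(1/\varrho)$.

Under A.3 every stationary $\mu$ has a unique invariant measure $\pi_\mu$. It is the total variation limit of $\pi P_\mu^t$, so $\pi_\mu\ll\pi$. In this case $\eta^*$ is the optimal average cost as defined in [1]. If the transition densities are positive, $\eta^*$ is the optimal cost among all stationary strategies that have an invariant probability measure.

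A learner is *universally consistent* on a class of MDPs if $\limsup_t\hat c_t\le\eta^*$ almost surely, for every MDP in the class and every initial state.

## III. Grid-Based Strategies

A *grid strategy* is a stationary strategy with positive rational probabilities that is constant on each of finitely many disjoint dyadic cubes, and constant outside them. There are countably many grid strategies. For any probability measure $\pi$, every stationary strategy is the $\pi$-almost everywhere limit of a sequence of them.

Without continuity, such an approximation need not have a similar long-run cost, and need not even be stable. It does behave well over a long finite horizon.

**Proposition 1:** *Assume A.1, and let $r\ge0$ and $0<\delta<1$. For every sufficiently large $T$ there is a grid strategy $g$ with the following property. If $X_0\sim\pi$ and $g$ is applied for $T$ steps, then with probability at least $1-\delta$,*

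$$\sum_{t<T}c_t\le(\eta(r)+\delta)T,\qquad U(X_T)\le\delta T,\qquad \max_{0\le s\le T}\sum_{t=s}^{T-1}\Big(\log\frac{g(X_t,a_t)}{\bar\mu(X_t,a_t)}-r\Big)\le\delta T. \tag{6}$$

The difficulty lies in the exceptional event of probability $\delta$. It will occur infinitely often along a trajectory, and the learner may be unable to tell when. Its effects must be undone at negligible cost.

## IV. The Learning Algorithms

Both learners are built from *routines*, which are control procedures of finite duration. A routine is indexed by a grid strategy $g$ and a horizon $T\ge1$. Throughout, $k\equiv\lceil\sqrt T\rceil$. One execution of a routine is a *run*, and $D$ denotes its duration.

### A. An "Account" of Deviations

While applying $g$, the learner can compute

$$W_0=0,\qquad W_{t+1}=\max\Big\{0,\;W_t+\log\frac{g(X_t,a_t)}{\bar\mu(X_t,a_t)}-\kappa\Big\}. \tag{7}$$

We think of $W_t$ as a debt, of which $\kappa$ units are forgiven at each step. This observable quantity controls the unobservable Lyapunov function.

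**Proposition 2:** *Under A.1, for every grid strategy and every initial state $x$,*

$$E_x\big[V(X_T)e^{-W_T}\big]\le V(x)+e^\kappa bT .$$

A *routine of the first kind* has three steps.

1. Explore for $k$ steps.
2. Apply $g$ for $T$ steps, and compute $W_T$ by (7).
3. Repay the debt by exploring for $\lceil(W_T+\log T)/\kappa\rceil$ steps.

The debt $W_T$ equals the maximum in (6) with $r=\kappa$. For the strategies of Proposition 1, repayment therefore takes a small fraction of the time.

### B. Returns to a Small Set

Under A.2, a *return* consists of exploring until the state is in $O$, and then for $q$ more steps. A *routine of the second kind* has three steps.

1. Perform $k$ returns.
2. Explore for $k$ steps.
3. Apply $g$ for $T$ steps.

These routines do not depend on $\kappa$.

### C. Scheduling

Fix one kind of routine. Choose a list $R_0,R_1,\dots$ in which every routine of that kind appears infinitely often and $R_i$ has horizon at most $i+1$.

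Time is divided into epochs $n=1,2,\dots$. In epoch $n$, one routine is run $n^2$ times in succession. The *score* of a routine is the average cost per step in the latest epoch that used it. Epoch $n=2^i$ is a *trial* and uses $R_i$. Every other epoch uses a routine of least score among those already tried.

**Proposition 3:** *Let $\eta\in[0,1]$, fix the initial state, and suppose that the following two conditions hold.*

*(S) There is $C<\infty$ such that, whenever routines with horizons at most $T$ are run in succession and are chosen by any rule based on the past, every run satisfies $\|U(\text{starting state})\|_2\le CT$ and $\|D\|_2\le CT^2$.*

*(G) For every $\varepsilon\in(0,1)$ there are a routine and a constant $\Lambda\ge0$ such that, for all $x$,*

$$E_x\Big[\sum_{t<D}(c_t-\eta-\varepsilon)+\Lambda U(X_D)\Big]\le\Lambda U(x). \tag{8}$$

*Then the scheduling rule gives $\limsup_t\hat c_t\le\eta$ almost surely.*

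Condition (S) says that no routine does lasting damage. Condition (G) says that some routine performs well.

## V. Consistency

Our first theorem applies the scheduling rule to routines of the first kind. The resulting learner depends only on $\bar\mu$ and $\kappa$.

**Theorem 1:** *In every MDP that satisfies A.1 at rate $\kappa$, and from every initial state, this learner achieves*

$$\limsup_{t\to\infty}\hat c_t\le\eta(\kappa)\quad\text{almost surely.}$$

If the exploration chain is uniformly ergodic, then A.1 holds with $V\equiv1$ at every rate. The learner with $\kappa=\log(1/\varrho)$ is therefore universally consistent on all such MDPs. No densities, continuity or knowledge of mixing times are required.

For smaller $\kappa$, the entropy constraint might appear to be an artifact of the account (7). The next theorem shows that it binds every learner.

**Theorem 2:** *Let an MDP on $\mathcal X$ satisfy A.3, and let $\kappa>0$, $\varepsilon>0$ and $x_0\in\mathcal X$. There is a probability distribution on a family of MDPs, with state-space $\mathcal X\times[0,1]$, initial state $(x_0,1)$ and the same exploration strategy, that has the following properties.*

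*(a) In each of these MDPs the first coordinate moves according to $P_a$. The cost is $c(x,a)$ unless the second coordinate lies in a set of Lebesgue measure at most $\varepsilon$.*

*(b) Each satisfies A.1 at rate $\kappa$. Its entropy-constrained cost $\eta'$ satisfies $\eta'(r)\le\eta(r)+\varepsilon$ for all $r\ge\kappa$.*

*(c) For every learner, in almost every MDP of the family,*

$$\liminf_{t\to\infty}\hat c_t\ge\eta(\kappa)-\varepsilon\quad\text{almost surely.}$$

By (b) and (c), no learner improves on the guarantee $\eta'(\kappa)$ of Theorem 1 by more than $2\varepsilon$, even along a subsequence of times. Yet a controller that knows the perturbed MDP can come within $\varepsilon$ of $\eta^*$. The learner may know the original MDP and the distribution of the perturbation.

The perturbation consists of hidden counters that test whether the actions look like exploration. A counter that collects enough evidence to the contrary jams the system, for as long as the drift condition permits. Any one counter can eventually be decoded, but there are infinitely many, and a new one is relevant on each time scale.

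**Corollary 1:** *Let $\mathcal X=[0,1]$ and let $\bar\mu$ be uniform on $M\ge2$ actions. There is a universally consistent learner on the class of MDPs satisfying A.1 at rate $\kappa$ if and only if $\kappa\ge\log M$.*

Sufficiency is Theorem 1. For necessity, apply Theorem 2 to the MDP with one state and cost $\mathbb 1(a\ne1)$. Here $\eta^*=0$, while $\eta(\kappa)>0$ for $\kappa<\log M$, so any $\varepsilon<\eta(\kappa)/2$ gives the claim. For $M=2$ and $\kappa\le\log 2$, the limit $\eta(\kappa)$ is the root in $[0,1/2]$ of

$$\log2+\eta\log\eta+(1-\eta)\log(1-\eta)=\kappa .$$

It tends to $1/2$, the cost of acting at random, as $\kappa\to0$.

Theorem 2 also covers the batch setting of [1]. Suppose that some method computes a strategy $\hat\mu_m$ from $m$ steps of exploration. For each $m$, exploring and then applying $\hat\mu_m$ is a learner. There are countably many values of $m$, so in a single MDP of the family all the strategies $\hat\mu_m$ have long-run cost at least $\eta(\kappa)-\varepsilon$.

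Small sets always exist under A.1. Our last theorem shows that the gap $\eta(\kappa)-\eta^*$ is entirely the price of not knowing one.

**Theorem 3:** *Assume A.2, and A.1 at some unknown positive rate. From every initial state, the scheduling rule applied to routines of the second kind achieves $\limsup_t\hat c_t\le\eta^*$ almost surely.*

In particular, one learner is universally consistent on all MDPs on $\mathbb R^d$ whose exploration chain has a positive continuous density and satisfies A.1 at some rate. Other strategies may be transient, and the cost may be discontinuous.

## VI. Conclusions

We have found the limit of distribution-free learning in average-cost problems under a geometric drift condition. A learner can depart from a stable strategy by as much relative entropy per step as that strategy's drift rate, and can guarantee no more. Approximation is not the obstacle, since Proposition 1 holds for all measurable dynamics. The obstacle is that the learner cannot recognize when the system has recovered. Continuity removes it by making small sets visible, and Doeblin's condition removes it by making the whole space small.

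The results have limitations. Costs are bounded, whereas [1] allows norm-like costs. The learner of Theorem 1 needs a valid value of $\kappa$, and the converse is proved around models that satisfy A.3. Our learners search through a countable family and come with no rate of convergence. A practical version might combine the account (7) with strategies computed by kernel-based dynamic programming.

## Appendix

The letter $C$ denotes finite constants that may change from line to line. They never depend on the routine, its horizon, or the epoch number, except in the proof of Proposition 3 once a routine has been fixed.

### I. A Convergence Result for Markov Chains

We use the following form of Harris' theorem [17, Theorem 1.2].

**Theorem 4:** *Let a kernel $Q$ satisfy $QV\le\lambda V+b$, with $V\ge1$ finite and $\lambda<1$. Suppose that $Q(x,\cdot)\ge\varphi\nu$ on $\{V\le v_0\}$, for some $\varphi>0$, probability measure $\nu$, and $v_0>2b/(1-\lambda)$. Then $Q$ has a unique invariant probability measure $\pi$, and $\|Q^n(x,\cdot)-\pi\|\le C\rho^nV(x)$ for some $\rho<1$.*

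Iterating the drift inequality leaves $b/(1-\lambda)$ unchanged. The conclusion therefore also holds if the minorization is satisfied by some power of $Q$.

### II. Proof of Proposition 1

Choose an occupation measure with entropy at most $r$ and cost less than $\eta(r)+\delta/4$. Mix it with the occupation measure of $\bar\mu$, giving the latter weight $\delta/4$. The result $\sigma(dx,a)=\xi(dx)\mu(x,a)$ satisfies

$$I(\sigma)\le r,\qquad\sigma(c)<\eta(r)+\delta/2,\qquad(\delta/4)\pi\le\xi\ll\pi .$$

Moreover $\mu(x,a)>0$ almost everywhere, and we take a version that is positive everywhere.

The stationary chain with kernel $P_\mu$ and law $\xi$ is ergodic. Indeed, if $P_\mu(\cdot,B)=\mathbb 1_B$ almost everywhere, positivity of $\mu$ gives $\bar P(\cdot,B)=\mathbb 1_B$ almost everywhere. Then (3) forces $\pi(B)\in\{0,1\}$. The chain of state-action pairs is consequently ergodic too.

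The function $\log(\mu/\bar\mu)$ is $\sigma$-integrable. By the ergodic theorem, the partial sums of $c$ and of $\log(\mu/\bar\mu)$ along the trajectory are almost surely $t\sigma(c)+o(t)$ and $tI(\sigma)+o(t)$. The law of $U(X_T)$ does not depend on $T$. Hence, under $\mu$ and with $X_0\sim\xi$, the three inequalities (6) with $g=\mu$ hold strictly with probability tending to one. The same is true with $X_0\sim\pi$, because $\pi\le(4/\delta)\xi$.

Fix any $T$ for which this probability exceeds $1-\delta$. Take grid strategies $g_j\to\mu$ $\pi$-almost everywhere. Relative to exploration started from $\pi$, the $T$-step trajectory under $g_j$ has density $\prod_{t<T}g_j(X_t,a_t)/\bar\mu(X_t,a_t)$. These densities converge almost everywhere to the density for $\mu$. Almost every trajectory that satisfies (6) strictly for $\mu$ satisfies it for $g_j$ once $j$ is large. By Fatou's lemma, $g=g_j$ has the required property for large $j$. ∎

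### III. Proof of Proposition 2

By (7),

$$e^{-W_{t+1}}\le e^{\kappa-W_t}\,\frac{\bar\mu(X_t,a_t)}{g(X_t,a_t)} .$$

The action $a_t$ has distribution $g(X_t,\cdot)$. Conditioning on the history up to $X_t$ and using $W_t\ge0$, we obtain

$$E\big[V(X_{t+1})e^{-W_{t+1}}\mid\text{history}\big]\le e^{\kappa-W_t}\bar PV(X_t)\le V(X_t)e^{-W_t}+e^\kappa b .$$

Induction on $t$ completes the proof. ∎

### IV. Proof of Proposition 3

Up to epoch $n$, all horizons are at most $T_n\equiv1+\log_2n$. The length $L_n$ of epoch $n$ is at least $n^2$, and (S) gives $\|L_n\|_2\le Cn^2T_n^2$. By Chebyshev's inequality and the Borel–Cantelli lemma, almost surely

$$L_n\le n^{11/4}\quad\text{for all large }n. \tag{9}$$

Fix $\varepsilon$, and let $R$ and $\Lambda$ be the routine and the constant in (G). For the $i$th run of epoch $n$, put

$$Z_i=\sum_{t\in\text{run}}(c_t-\eta-\varepsilon)+\Lambda U(\text{final state})-\Lambda U(\text{starting state})$$

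if the epoch uses $R$, and $Z_i=0$ otherwise. By (8), the conditional mean of $Z_i$ at the start of the run is at most zero. By (S), $EZ_i^2\le CT_n^4$. Orthogonality of martingale differences gives

$$P\Big(\sum_{i\le n^2}Z_i>\varepsilon n^2\Big)\le CT_n^4/n^2 .$$

Also, $\Lambda U$ exceeds $\varepsilon n^2$ at the start of epoch $n$ with probability at most $CT_n^2/n^4$. Both bounds are summable, and the terms in $U$ telescope within the epoch. Thus, almost surely, every sufficiently late epoch that uses $R$ has average cost at most $\eta+3\varepsilon$.

Call an epoch *bad* if its average cost exceeds $\eta+3\varepsilon$. Since $R$ is tried infinitely often, from some time on its score stays at or below this level. After that time, a routine that produces a bad epoch is not used again before its next trial. There are $O(\log n)$ trials among the first $n$ epochs, and hence $O(\log n)$ bad epochs.

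If $t$ lies in epoch $n$, then $t\ge(n-1)^3/3$. By (9), the bad epochs and the current epoch together take $O(n^{11/4}\log n)=o(t)$ steps. Hence $\limsup_t\hat c_t\le\eta+3\varepsilon$. Let $\varepsilon\to0$ along a sequence. ∎

### V. Proof of Theorem 1

We verify (S) and (G) with $\eta=\eta(\kappa)$. Consider a routine of the first kind started at $x$. Apply (4) to step 3, Proposition 2 to step 2, and (4) to step 1. This gives

$$E_xV(X_D)\le\frac1T\big(e^{-\kappa k}V(x)+b_1+e^\kappa bT\big)+b_1\le e^{-\kappa k}V(x)+b_2, \tag{10}$$

where $b_2\equiv2b_1+e^\kappa b$. Since $k\ge1$, the expectation of $V$ at the start of a run is bounded, however the routines are chosen. Since $W_T\le T\log(1/\varrho)$, we also have $D\le C_1T$, with $C_1$ depending only on $\kappa$ and $\varrho$. Together with (5), this proves (S).

For (G), Jensen's inequality and (10) give

$$E_xU(X_D)-U(x)\le\log\big(e^{-\kappa k}+b_2/V(x)\big)\le\log(1+b_2). \tag{11}$$

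Put $\Lambda\equiv\varepsilon T/(2\log(1+b_2))$. Choose $v_0$, independently of $T$, so large that

$$C_1T+\Lambda\log(e^{-\kappa k}+b_2/v_0)\le0\quad\text{for all large }T .$$

For such $T$ and any $g$, inequality (8) holds whenever $V(x)>v_0$.

Now let $V(x)\le v_0$. Fix a small $\delta$, and take $g$ from Proposition 1 with $r=\kappa$. By (3), the law of the state after step 1 is within $\delta$ of $\pi$ when $T$ is large. So step 2 satisfies (6), and in particular $W_T\le\delta T$, with probability at least $1-2\delta$. On this event,

$$\sum_{t<D}(c_t-\eta(\kappa)-\varepsilon)\le k+(\delta-\varepsilon)T+\frac{\delta T+\log T}{\kappa}+1 .$$

On its complement the sum is at most $C_1T$. For small $\delta$ and large $T$, its expectation is therefore at most $-\varepsilon T/2$. By (11) and the choice of $\Lambda$, inequality (8) follows. Proposition 3 completes the proof. ∎

### VI. Proof of Theorem 2

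Put $\delta\equiv\varepsilon/4$ and $\eta_0\equiv\eta(\kappa)-3\delta$. We first construct a statistic that detects every way of achieving a cost below $\eta_0$.

**Lemma 1:** *There are $\beta>0$, a bounded Borel function $h$ on $\mathcal X$, and a bounded Borel function $\psi$ on $\mathcal X\times A$ with values in $(\delta/\beta)\mathbb Z$, such that for all $x$ and $a$,*

$$c(x,a)+P_ah(x)-h(x)\ge\eta_0-\beta\psi(x,a), \tag{12}$$

$$\sum_a\bar\mu(x,a)e^{\psi(x,a)}\le e^{-\kappa},\qquad\beta\kappa\le1-\eta_0 . \tag{13}$$

*Proof:* By convexity there is $\beta_0\ge0$ with $\eta(r)\ge\eta(\kappa)-\beta_0(r-\kappa)$ for all $r\ge0$. Taking $r=0$ gives $\beta_0\kappa\le1-\eta(\kappa)$. Let $\beta\equiv\beta_0+\delta/\kappa$. Then $\beta\kappa\le1-\eta_0$, and every occupation measure satisfies

$$\sigma(c)+\beta I(\sigma)\ge\eta(\kappa)+\beta\kappa-\delta. \tag{14}$$

For $0<\gamma<1$, the map

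$$h\mapsto-\beta\log\sum_a\bar\mu(\cdot,a)\exp\big(-(c(\cdot,a)+\gamma P_ah)/\beta\big)$$

is a contraction on bounded Borel functions. Let $h$ be its fixed point, and put $u\equiv(h-c-\gamma P_ah)/\beta$. Then $\mu\equiv\bar\mu e^u$ is a strategy, and

$$h=f+\gamma P_\mu h,\qquad f\equiv\sum_a\mu(\cdot,a)\big(c(\cdot,a)+\beta u(\cdot,a)\big)\in[0,1+\beta\log(1/\varrho)].$$

Thus $h=\sum_t\gamma^tP_\mu^tf$. By A.3, $|h-\pi_\mu(f)/(1-\gamma)|\le C$, uniformly in $\gamma$. The number $\pi_\mu(f)$ is the left side of (14) for the occupation measure of $\mu$. For $\gamma$ close to one, therefore,

$$c+P_ah-h+\beta u=(1-\gamma)P_ah\ge\eta(\kappa)+\beta\kappa-2\delta .$$

Let $\psi$ be $u-\kappa$ rounded down to a multiple of $\delta/\beta$. Then (12) and (13) hold. ∎

Fix $\Gamma>0$ with $|\psi|\le\Gamma$.

**A single counter.** A counter has two parameters, a probability $p\in(0,1)$ and an integer $N\ge1$. It is *off*, or *watching* at a level $w\in[0,\kappa N)\cap(\delta/\beta)\mathbb Z$, or *jammed* with $i\in\{1,\dots,N\}$ steps left. It thus has finitely many states. At time $t$ it is updated as follows, using an independent coin with success probability $p$.

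- If it is off and the coin fails, it stays off. If it is off and the coin succeeds, it is updated as though it were watching at level $0$.
- If it is watching at level $w$, put $w'=w+\psi(X_t,a_t)$. It turns off if $w'<0$, jams with $N$ steps left if $w'\ge\kappa N$, and otherwise watches at level $w'$.
- If it is jammed, $i$ decreases by one, and it turns off when $i$ reaches zero.

Give these three types of state the values $v=0$, $v=e^w$ and $v=e^{\kappa i}$. Note that $v\ge1$ unless the counter is off. An update from level $w$ leads to a value at most $e^{w'}$. By (13), the next value $v'$ therefore satisfies

$$Ev'\le e^{-\kappa}v\ \text{ under }\bar\mu,\text{ if the counter is not off};\qquad Ev'\le pe^\Gamma\ \text{ under any action, if it is off.} \tag{15}$$

Attach one counter, initially off, to the original MDP. Charge the cost $1$ while it is jammed and $c(X_t,a_t)$ otherwise. Call a controller *blind* if its actions depend only on the states $X_s$, its own earlier actions, the times at which the counter has been jammed, and randomness independent of the coins.

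**Lemma 2:** *For each $p$ there is $N$ such that, uniformly over blind controllers,*

$$P(\hat c_t<\eta_0-\delta\text{ for some }t\ge t_0)\to0\quad\text{as }t_0\to\infty .$$

*Proof:* Time consists of *free stretches*, each beginning with the counter off, separated by jams of length $N$. Within a free stretch, let $S_l$ be the sum of the first $l$ values of $\psi(X_t,a_t)$. Define the *overshoot* of the stretch as $(\sup_lS_l-\kappa N)_+$. We claim that, given everything before the stretch,

$$P\big(\text{overshoot}>(j+1)\Gamma\big)\le(1-p)^j,\qquad j=1,2,\dots \tag{16}$$

Consider the trajectory that the controller would produce if no further jam occurred. It agrees with the true trajectory until the stretch ends. Because the controller is blind, it is independent of the coins tossed from the start of the stretch. Condition on this trajectory, and use it to define $S_l$ for all $l$.

Let $J$ be the first index with $S_J\ge\kappa N+j\Gamma$. If there is none, the overshoot is at most $j\Gamma$. Otherwise, for $i=0,\dots,j-1$, let $l_i$ be the last index before $J$ with $S_{l_i}\le i\Gamma$. These indices are distinct, since $S_{l_i}>(i-1)\Gamma$. Moreover,

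$$S_l>S_{l_i}\ \text{ for }l_i<l\le J,\qquad S_J-S_{l_i}\ge\kappa N .$$

Suppose that the coin succeeds at one of the indices $l_i$. Unless the stretch has already ended, the counter is updated there from a nonnegative level. It then cannot turn off, and it jams by index $J$. In either case the overshoot is at most $(j+1)\Gamma$. This proves (16).

Let $F_i$ be the overshoot of the $i$th stretch, or zero if there is no such stretch. Let $G_t$ be the sum of $h(X_{s+1})-P_{a_s}h(X_s)$ over the free times $s<t$. This is a martingale with bounded increments.

Sum (12) over the part of the $i$th stretch that precedes time $t$. Apart from the increments of $G$, its contribution to $\sum_s(c_s-\eta_0)$ is at least $-\beta(\kappa N+F_i)-2\sup|h|$. By (13), a completed jam contributes $(1-\eta_0)N\ge\beta\kappa N$, and an incomplete jam contributes a nonnegative amount. At most $1+t/N$ stretches begin before time $t$. Hence

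$$\sum_{s<t}(c_s-\eta_0)\ge G_t-\beta\kappa N-\sum_{i\le1+t/N}\big(\beta F_i+2\sup|h|\big). \tag{17}$$

By (16), the $F_i$ have a bounded conditional exponential moment. So there is $K$, independent of $N$ and of the controller, such that the sum of the first $n$ terms $\beta F_i+2\sup|h|$ exceeds $Kn$ with probability at most $e^{-n}$. Choose $N>3K/\delta$.

By Azuma's inequality, $P(G_t<-\delta t/3)$ is exponentially small in $t$. Thus (17) shows that $P(\hat c_t<\eta_0-\delta)$ is exponentially small for large $t$, uniformly over blind controllers. Summing over $t\ge t_0$ proves the lemma. ∎

**The family of MDPs.** Let $\alpha\in(0,\min\{\varepsilon,1/2\})$ be a small number, to be fixed below. For $n\ge1$, take a counter with $p_n=\alpha2^{-n}$ and with $N_n$ given by Lemma 2. Choose integers $t_1<t_2<\cdots$ so that the probability in Lemma 2, for counter $n$ and $t_0=t_n$, is at most $2^{-n}$.

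Next choose an integer $K_n$, and class sizes summing to $K_n$, one for each state of counter $n$. We require that every class have at least $2^{n+1}t_{n+1}^2$ elements, and that the class "off" have at least $(1-p_n)K_n$. Let $\chi_n$ be a uniformly random labeling of $\{0,\dots,K_n-1\}$ by counter states, with these class sizes. The labelings are independent, and each realization of them defines one MDP, as follows.

Expand $y\in[0,1)$ as $\sum_ny_n/(K_1\cdots K_n)$. Under Lebesgue measure the digits $y_n$ are independent and uniform. We say that $y$ *encodes* the configuration $(\chi_n(y_n))_{n\ge1}$ if only finitely many of its entries differ from "off". All other points, including $y=1$, encode the configuration in which every counter is off.

From the state $(x,y)$ under action $a$, the transition has three parts.

1. The first coordinate moves according to $P_a(x,\cdot)$.
2. The encoded counters are updated using $\psi(x,a)$ and independent coins.
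3. Each new digit is drawn independently and uniformly from the class of the new state of its counter.

Since $\sum_np_n<\infty$, almost surely only finitely many counters are not off. The new $y$ is then uniform on a set of positive measure and encodes the new configuration. The cost is $1$ if some counter is jammed, and $c(x,a)$ otherwise. The points at which some counter is not off have measure at most $\alpha$, which proves (a).

**Proof of (b).** For a stationary strategy $\mu$ of the original MDP, let $\mu^+$ apply $\mu$ when all counters are off, and $\bar\mu$ otherwise. Let $Q$ be its kernel in the new MDP, and let $v$ now denote the sum of the values of all counters. By (15),

$$Qv\le e^{-\kappa}v+\alpha e^\Gamma. \tag{18}$$

So $V\equiv1+v$ satisfies (1) for $Q$.

Start from a state with $V\le v_0$. With probability at least $(1-\alpha)^t$, every coin fails during the first $t$ steps. Given this event, the expectation of $v$ at time $t-q$ is at most $v_0e^{-\kappa(t-q)}$. For large $t$, all counters are therefore off at that time with conditional probability at least $1/2$, and the last $q$ steps then use $\mu$. By A.3,

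$$Q^t((x,y),\cdot)\ge\tfrac12(1-\alpha)^t\varphi\,(\nu\otimes\lambda_{\rm off}),$$

where $\lambda_{\rm off}$ is the uniform distribution on the points with all counters off. Theorem 4 shows that $Q$ has an invariant measure $\xi'$ and satisfies (3) with $\xi'$ in place of $\pi$.

Taking $\mu=\bar\mu$ proves A.1 at rate $\kappa$; call the invariant measure $\pi'$. For general $\mu$, the measure $\xi'$ is the total variation limit of $\pi'Q^t$. So $\xi'\ll\pi'$, and $\mu^+$ defines an occupation measure.

By (18), $\xi'$ gives probability at most $C\alpha$ to the event that some counter is not off. Here and below, $C$ is independent of $\alpha$ and $\mu$. For bounded $f$ on $\mathcal X$, A.3 provides a solution of $\tilde f-P_\mu\tilde f=f-\pi_\mu(f)$ with $|\tilde f|\le C\sup|f|$. We have $\xi'(\tilde f-Q\tilde f)=0$, and $Q\tilde f=P_\mu\tilde f$ when all counters are off. It follows that

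$$|\xi'(f)-\pi_\mu(f)|\le C\alpha\sup|f| .$$

Apply this to $f=c_\mu$ and to $f=\sum_a\mu\log(\mu/\bar\mu)$. The average cost and the entropy of $\mu^+$ exceed those of $\mu$ by at most $C\alpha$.

Suppose that $\mu$ has entropy at most $r$, where $r\ge\kappa$. Mix the occupation measure of $\mu^+$ with that of exploration, giving the latter weight $C\alpha/\kappa$. The entropy of the mixture is at most $(1-C\alpha/\kappa)(r+C\alpha)\le r$. Therefore

$$\eta'(r)\le\eta(r)+C\alpha(1+1/\kappa),$$

and (b) follows for small $\alpha$.

**Proof of (c).** Fix a learner and an index $n$, and regard the labelings as part of the random experiment. Consider also an ideal experiment in which counter $n$ evolves by the same rule, but the digit $y_n$ shown to the learner is an independent uniform digit at every step.

In the true experiment, condition on the history so far and on the states of all counters, including their newly updated states. The labeling $\chi_n$ is then uniform among those consistent with the digits already drawn. Let $m_n$ be its smallest class size. At step $t$, the new digit repeats an earlier value with probability at most $t/m_n$. Given that it does not, it is uniform on the unused values, by symmetry. Its conditional law is thus within $2t/m_n$ of uniform. The two experiments can therefore be coupled to agree up to time $t_{n+1}$, except with probability at most $2t_{n+1}^2/m_n\le2^{-n}$.

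In the ideal experiment the learner is blind to counter $n$. Everything it sees can be generated from the first coordinates, the actions, the jam times of counter $n$, and randomness independent of that counter's coins. Its costs are at least those that counter $n$ alone would impose. By Lemma 2 and the choice of $t_n$, the true experiment satisfies

$$P\big(\hat c_t<\eta_0-\delta\text{ for some }t\in[t_n,t_{n+1}]\big)\le2^{1-n}.$$

The Borel–Cantelli lemma gives $\liminf_t\hat c_t\ge\eta_0-\delta=\eta(\kappa)-\varepsilon$ almost surely. By Fubini's theorem, this holds almost surely for almost every realization of the labelings. ∎

### VII. Proof of Theorem 3

We first bound the hitting time $\tau$ of $O$ under exploration. By (3) and (4), we can choose $n(x)=\lceil C(1+U(x))\rceil$ so that

$$\bar P^{n(x)}(x,O)\ge\pi(O)/2,\qquad\bar P^{n(x)}V(x)\le1+b_1 .$$

Let $Y_0=x$, and let $Y_{i+1}$ be the state $n(Y_i)$ steps after $Y_i$. Then

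$$\tau\le n(x)+\sum_{i\ge1}n(Y_i)\,\mathbb 1(Y_1,\dots,Y_{i-1}\notin O).$$

By (5), the conditional second moment of $n(Y_i)$ given $Y_0,\dots,Y_{i-1}$ is bounded. The event in the $i$th term has probability at most $(1-\pi(O)/2)^{i-1}$. Minkowski's inequality gives

$$\|\tau\|_2\le C(1+U(x)). \tag{19}$$

Let $H$ be the transition kernel of one return. Since $V(X_t)-bt$ is a supermartingale under exploration, $HV(x)\le V(x)+bE_x(\tau+q)\le CV(x)$. We may assume $\varphi<1$. By A.2,

$$H=\varphi\nu+(1-\varphi)H'$$

for a kernel $H'$, which also satisfies $H'V\le CV$. Furthermore $\nu(V)<\infty$, because $\pi\ge\varphi\pi(O)\nu$. Applying (5) to $\nu$ and to $H'$, we get

$$\big(H(U^2)\big)^{1/2}\le\theta U+C,\qquad\theta\equiv\sqrt{1-\varphi}. \tag{20}$$

Consider a routine of the second kind started at $x$. Let $D_0$ be the duration of steps 1 and 2, and let $Y$ be the state at their end. By (20), the $L^2$ norm of $U$ after $i$ returns is at most $\theta^iU(x)+C$. Combining this with (19), (4) and (5) gives

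$$\|D_0\|_2\le C_2(U(x)+k),\qquad\|U(Y)\|_2\le\theta U(x)+C. \tag{21}$$

For step 3, put $\Delta\equiv(U(X_D)-U(Y))_+$. Since $P_gV\le(1+b)V/\varrho$, we have $Ee^\Delta\le1+((1+b)/\varrho)^T$. By (5),

$$\|\Delta\|_2\le CT. \tag{22}$$

Thus $\|U(X_D)\|_2\le\theta U(x)+CT$ and $\|D\|_2\le C(U(x)+T)$ for every routine with horizon at most $T$. Iterating these bounds proves (S).

To prove (G) with $\eta=\eta^*$, note that $H\ge\varphi\nu$ on the whole state-space. So $H$ has an invariant probability measure $\pi_H$. For every $x$, the law of $Y$ is within

$$(1-\varphi)^k+\|\pi_H\bar P^k-\pi\|$$

of $\pi$. This bound does not depend on $x$, and it tends to zero by (3) and dominated convergence.

Fix a small $\delta$, and take $g$ from Proposition 1 with $r=\log(1/\varrho)$. For large $T$ and every $x$, step 3 satisfies (6) with probability at least $1-2\delta$. By (21),

$$E_x\sum_{t<D}(c_t-\eta^*-\varepsilon)\le C_2(U(x)+k)+(3\delta-\varepsilon)T .$$

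On the event (6) we have $\Delta\le\delta T$. Using (22) and the Cauchy–Schwarz inequality on its complement,

$$E_xU(X_D)\le\theta U(x)+C+C\sqrt\delta\,T .$$

Take $\Lambda\equiv C_2/(1-\theta)$, which depends on neither $\delta$ nor $T$. The left side of (8) is then at most

$$\Lambda U(x)+Ck+(C\sqrt\delta-\varepsilon)T .$$

This is at most $\Lambda U(x)$ for small $\delta$ and large $T$. Proposition 3 completes the proof. ∎
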